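# The Price of Greed in Nonpreemptive Multiserver Job Scheduling with Nested Server Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multiserver job* holds several servers at once and usually cannot be interrupted. Many schedulers for such jobs are *greedy*: they never leave a job waiting if it fits. First-Fit and Most Servers First (MSF) are the standard examples. Chen et al. recently proposed *Quickswap* policies, which sometimes idle servers on purpose, and analyzed a two-class system. We ask when this deliberate idling is necessary.

We consider $m$ classes whose server needs are *nested*: each need divides the next and the largest divides the number of servers, as with powers of two. Arrivals are Poisson, and the scheduler does not know job durations.

For throughput, idling is unnecessary. First-Fit and MSF are stable at every load $\rho<1$, for all duration distributions with finite mean. So is Adaptive Quickswap.

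For response time, idling is necessary once $m\ge3$. Take exponential durations, fix the number of servers and a class mix outside finitely many hyperplanes, and let $\rho\to1$. We prove that the mean response time of MSF is
$$\Theta\Big(\frac{1}{1-\rho}\log^{m-2}\frac1{1-\rho}\Big),$$
and that First-Fit obeys the same upper bound. Static Quickswap achieves the optimal order $1/(1-\rho)$. For $m\ge3$, *every* greedy policy is worse by a factor of order at least $\log\log\frac1{1-\rho}$. On an open set of mixes, every greedy policy loses the full factor $\log^{m-2}\frac1{1-\rho}$.

## 1 Introduction

A job in a computing cluster asks for some number of servers, its *server need*, and keeps them for its whole duration. Because saving a job's state is expensive, schedulers rarely preempt. A scheduler can therefore change the mix of running jobs only as jobs finish.

This creates a dilemma whenever a few servers become free. The scheduler can give them to a small job, which may keep a large job out for a long time. Or it can hold them idle until the large job fits, which wastes capacity. *This paper determines, for nested server needs, what a scheduler loses by always filling the servers.*

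### 1.1 Prior Approaches

**Most Servers First (MSF)**, also called Best-Fit, starts the largest waiting job that fits. Psychas and Ghaderi [2] showed, in a slotted model, that it supports at least half of the maximum load. Chen et al. [1] proved it throughput-optimal in the *one-or-all* system with exponential durations, where a job needs either one server or all of them. They also approximated its mean response time in that system.

**First-Fit** starts the oldest waiting job that fits. It is the most basic form of backfilling. Recent work describes it as a heuristic without theoretical guarantees [3], and names a theory of backfilling as a long-term goal [4].

**Quickswap** policies [1] occasionally stop admitting jobs so that the servers drain. Two of them handle many classes. For Static Quickswap, [1] sketches a stability proof. Adaptive Quickswap performed best in the multiclass simulations of [1], but was left without a guarantee.

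### 1.2 A New Approach: Counting Handovers

Split the classes into *light* and *heavy* at any server need. With nested needs, a greedy policy passes servers from the light side to the heavy side only when no light job is waiting. This has two consequences.

The first is good for throughput. When few light jobs are present, there is a fixed chance that they all leave. Under MSF and First-Fit, a backlog in the next class then keeps light jobs out until that backlog has been served. So when the system is congested, each spell of waste is followed on average by a long spell without waste.

The second is bad for response time. Consider needs 1, 2 and 4 on four servers. The 4-server jobs can regain the servers only when *both* other classes are gone. While one of those classes empties, the other typically refills. They trade the servers back and forth, and their joint work shrinks by a constant factor per round. Clearing work $W$ takes about $\log W$ rounds, each with a constant amount of waste.

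Every further class repeats this pattern one level up and contributes another logarithm. Balancing a waste of $\log^{m-2}W$ per time $W$ against the spare capacity $1-\rho$ suggests the formula in the abstract.

### 1.3 Contributions

All of our theorems assume nested server needs.

- In Section 5.1, we prove that First-Fit, MSF and Adaptive Quickswap are throughput-optimal for any number of classes and any finite-mean durations. The proof covers every greedy policy that never passes over an older, larger job that fits.
- In Section 5.3, we bound the mean response time of all these greedy policies in heavy traffic, for exponential durations and almost every class mix.
- In Section 5.4, under the same assumptions, we show that the bound is tight for MSF. We also prove a lower bound for every greedy policy, including those that know the arrival and service rates. With three or more classes, Static Quickswap beats all of them by an unbounded factor.

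## 2 Related Work

### 2.1 Multiserver Job Scheduling in Theory

For power-of-two needs, the preemptive problem is well understood through ServerFilling [5] and ServerFilling-SRPT [6]. Without preemption, First-Come First-Served has been analyzed [7] but loses throughput.

Randomized Timers [8] and Markovian Service Rate policies [3, 9] are nonpreemptive and throughput-optimal for general needs, but they are not greedy. Wang and Grosof [10] find the optimal latency-throughput tradeoff in a one-or-all system with an unlimited supply of small jobs. We know of no earlier result that gives the heavy-traffic order of nonpreemptive MSF with three or more classes, or that separates all greedy policies from the optimum.

### 2.2 Greedy Packing

In *bandwidth packing*, jobs have unit durations and the system is repacked from empty in each time slot. In that model, First-Fit and Best-Fit are throughput-optimal for symmetric size distributions [11]. Further stability and heavy-traffic results appear in [12, 13]. It is also classical that divisible sizes make greedy bin packing optimal [14]. The waste that we study comes from jobs finishing at different times, which does not happen in bandwidth packing.

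The closest precursor of our Lemma 2 is a step in [2]. It observes that once a machine empties, Best-Fit keeps it more than half full for as long as large jobs remain.

### 2.3 Polling Systems and Drift Methods

Our bound for Static Quickswap is a simple form of the work decomposition for cyclic polling systems [15]. Geometric sequences of cycles near the empty state are known from fluid limits of polling systems [16]. We use the steady-state drift method [17] throughout.

## 3 Model

### 3.1 Multiserver Jobs

There are $k$ servers and $m\ge2$ classes, with needs $d_1<\dots<d_m$. The needs are **nested** if each $d_i$ divides $d_{i+1}$ and $d_m$ divides $k$. We assume this throughout. Dividing by $d_1$, we take $d_1=1$.

Class-$i$ jobs arrive as a Poisson process of rate $\lambda_i>0$. Their durations are i.i.d. copies of a positive random variable $S_i$ with mean $1/\mu_i<\infty$. All these primitives are independent. Define
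$$a_i=\frac{d_i\lambda_i}{\mu_i},\qquad A_j=\sum_{i\le j}a_i,\qquad \rho=\frac{A_m}{k},\qquad \varepsilon=k(1-\rho).$$

An *event* is an arrival or a completion, and simultaneous events are handled one at a time. A policy starts jobs at events and never preempts. It may randomize, and may use the parameters and the history since the system was last empty. It sees neither future arrivals nor the durations of unfinished jobs. We may therefore sample each duration when the job starts.

### 3.2 Stability Region

A policy is *stable* if the busy period has finite mean, that is, if the empty state is positive recurrent. The system is then regenerative, and $E$ and $P$ applied to state variables denote long-run averages.

Let $I$ be the number of idle servers. A stable system has $E[I]=\varepsilon$ and is empty a positive fraction of the time, so stability requires $\rho<1$. A policy is *throughput-optimal* if it is stable whenever $\rho<1$.

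We write $E[T]$ for mean response time, and set $E[T]=\infty$ for unstable policies.

### 3.3 General Notation

Let $u_i$ and $q_i$ count the class-$i$ jobs in service and waiting, and let $n_i=u_i+q_i$. These are measured after the policy has acted.

At *level* $j$, classes $1,\dots,j$ are *light* and the others are *heavy*. Define
$$N_j=\sum_{i\le j}n_i,\qquad W_j=\sum_{i\le j}\frac{d_in_i}{\mu_i},\qquad K_j=k-\sum_{i>j}d_iu_i,$$
and put $N=N_m$ and $W=W_m$. Thus $K_j$ servers are available to the light jobs, which occupy $K_j-I$ of them. For $j<m$, $K_j$ is a multiple of $d_{j+1}$. The *idleness* of a time interval is the integral of $I$ over it.

For heavy traffic, we fix $k$, the needs, the $\mu_i$, and a *mix* $a^*$ with positive entries summing to $k$. We set $a_i=\rho a_i^*$ and let $\rho\uparrow1$. Write $A_j^*=\sum_{i\le j}a_i^*$ and
$$L=\log\frac1{1-\rho}.$$

The mix is **nonresonant** if $A_j^*$ is not a multiple of $d_{j+1}$ for any $1\le j<m$. This excludes finitely many hyperplanes.

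A level $j\in\{1,\dots,m-2\}$ is **tight** if $[A_j^*,\,k-a_{j+1}^*]$ contains no multiple of $d_{j+1}$. In words, no single split of the servers keeps up with both the light jobs and class $j+1$.

If $a_1^*>k-d_2$, the mix is nonresonant and all $m-2$ levels are tight. For needs $1,2,4$ and $k=4$, level 1 is tight exactly when one of the two smaller classes carries more than half of the load.

## 4 Policies

### 4.1 Greedy and Orderly Policies

A policy is **greedy** if, after each event, it starts jobs one at a time until no waiting job fits.

A policy is **orderly** if it never starts a job while another waiting job is older, has a larger need, and fits.

MSF and First-Fit are orderly and greedy. So is greedy scheduling by any priority score that increases with both age and need.

### 4.2 Static Quickswap

Static Quickswap [1] visits the classes cyclically and serves one class per visit. It admits jobs of that class until more than $k-\ell$ servers are idle. It then lets the running jobs finish and moves on. We allow any threshold $1\le\ell\le k$. A visit to an empty class takes no time.

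### 4.3 Adaptive Quickswap

Adaptive Quickswap [1] has two phases. In the *working phase*, it starts jobs as MSF does. It then enters the *draining phase* if some class is waiting but not in service, and no class in service has a waiting job.

While draining, it may start only a job of the largest class currently waiting. It does so as soon as that job fits, and the working phase resumes immediately.

## 5 Analysis of Greedy Policies

We first state the three main results.

**Theorem 1 (Throughput-optimality).** *With nested needs and any finite-mean duration distributions, every orderly greedy policy is throughput-optimal. In particular, MSF and First-Fit are. Adaptive Quickswap is also throughput-optimal.*

**Theorem 2 (Response time).** *Suppose that the needs are nested, durations are exponential, and the mix is nonresonant. As $\rho\to1$, every orderly greedy policy has*
$$E[T]=O\Big(\frac{L^{m-2}}{1-\rho}\Big).$$
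*MSF has $E[T]=\Theta\big(L^{m-2}/(1-\rho)\big)$.*

**Theorem 3 (Idling is necessary).** *Under the assumptions of Theorem 2, let $m\ge3$ and let $r$ be the number of tight levels. Every greedy policy has*
$$E[T]=\Omega\Big(\frac{\max\{L^{r},\ \log L\}}{1-\rho}\Big).$$
*Static Quickswap has $E[T]=\Theta(1/(1-\rho))$, and no policy has a smaller order.*

The implied constants depend only on $k$, the needs, the $\mu_i$ and the mix. The bounds therefore hold even for policies tuned to $\rho$. When all levels are tight, MSF and First-Fit both have order $L^{m-2}/(1-\rho)$, and this is the best order of any greedy policy.

### 5.1 Throughput-optimality

**Lemma 1 (Handovers).** *Fix a greedy policy and a level $j<m$.*

*(a) If an event lowers $K_j$, then $I\ge d_j$ just before it, and $N_j\le k$ both before and after it.*

*(b) If exactly one light job is in service, no light job is waiting.*

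*(c) Under MSF, if an event raises $K_j$, then $q_{j+1}=0$ just after it.*

*Proof.* (a) The event lowers $K_j$ by at least $d_{j+1}\ge2d_j$, and lowers $K_j-I$ by at most $d_j$. So it lowers $I$ by at least $d_j$. Before the event, any light job would have fit, so none was waiting and $N_j\le k-1$.

(b) Here $K_j\ge d_{j+1}$, so $I\ge d_{j+1}-d_j\ge d_j$.

(c) The event is a heavy completion, and MSF starts heavy jobs first. Once it has done so, $K_j$ has its new value and the light jobs hold the same servers as before. At least $d_{j+1}$ servers are then free, so no class-$(j+1)$ job is left waiting. ∎

Let $R$ be the largest remaining duration in service, with $R=0$ if no job is in service. Take $b$ with $P(S_i\le b)>0$ for all $i$. Call an interval *quiet* if no job arrives in it and every job started in it has duration at most $b$.

Given the past at a stopping time, including remaining durations, the next $t$ time units are quiet with probability at least some $p(t)>0$. To see this, choose $\eta>0$ with $P(\eta\le S_i\le b)>0$ for all $i$. At most $k(t/\eta+1)$ jobs of duration at least $\eta$ can start in time $t$. So it suffices that no job arrives and that the next $\lceil k(t/\eta+1)\rceil+1$ durations of each class lie in $[\eta,b]$.

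The next lemma says that a waiting job sees only a bounded amount of time in certain wasteful states, however long it waits.

**Lemma 2 (Lockout).** *For every $M$ and every such $b$, there is a constant $C$ with the following properties, conditionally on the past at a job's arrival.*

*(a) Consider an orderly greedy policy or Adaptive Quickswap, and a level $j<m$. A class-$(j+1)$ job spends expected time at most $C$ waiting in states where $N_j\le M$, $R\le b$, and a light job is in service.*

*(b) Under Adaptive Quickswap, a class-$i$ job spends expected time at most $C$ waiting in draining states where $N-N_i\le M$ and $R\le b$.*

*Proof.* Tag the job, and call the states in question *marked*. We find a $t_0$ with the following property. If a quiet interval of length $t_0$ begins in a marked state while the tagged job waits, then the job waits in no marked state after that interval. A geometric-trials argument then gives $C=t_0/p(t_0)$.

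(a) Take $t_0=(M+1)b$. At most $M$ light jobs run during the interval, each for time at most $b$. So some completion in the interval leaves no light job in service.

While no light job is in service, the number of free servers is a multiple of $d_{j+1}$. Hence the tagged job fits whenever any job fits.

Adaptive Quickswap never starts a job when a larger one fits, so it starts no further light job before the tagged job. Under an orderly greedy policy, Lemma 1(b) shows that no light job was waiting at that completion. All later light jobs are younger than the tagged job, so again none starts before it.

(b) Take $t_0=2b(M+1)$. Call a state *pending* if the policy is draining or a job of class greater than $i$ is in service. We claim that from a pending state, while the interval is quiet and the tagged job waits, a job of class at least $i$ starts within time $2b$.

A drain ends within time $b$, and it ends by starting such a job. In the working phase, the larger job in service completes within time $b$. Either a drain has begun by then, or this completion makes room for class $i$ and MSF starts such a job. This proves the claim.

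Starting a job of class greater than $i$ gives another pending state, and there are at most $M$ such jobs. So a class-$i$ job starts within time $t_0$, and the policy is then working.

As long as the policy is working and the tagged job waits, $I<d_i$. A class-$i$ completion therefore leaves fewer than $2d_i$ servers free, and MSF starts another class-$i$ job. So class $i$ stays in service and has a waiting job, which prevents any further drain. ∎

**Proof of Theorem 1.** Let $\rho<1$ and start empty. Write $\bar P$ and $\bar E$ for probabilities and expectations averaged over $[0,t]$. All bounds below are uniform in $t$.

The expected work served is at most $A_mt$, so $\bar P(I>0)\ge1-\rho$. Let $\delta=(1-\rho)/(4m)$, and choose $b$ so large that
$$\bar P(R>b)\le\sum_i\lambda_iE[(S_i-b)^+]\le\delta .$$

We first treat states that are not draining, in which no waiting job fits. We choose thresholds $k=M_1<M_2<\dots<M_m$ with gaps larger than $k$. If $I>0$, then $N_1\le M_1$. If also $N>M_m$, then for some $j<m$,
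$$N_j\le M_j\quad\text{and}\quad N_{j+1}>M_{j+1}.$$
In that case $q_{j+1}\ge M_{j+1}-M_j-k>0$. Hence $0<I<d_{j+1}$, so a light job is in service. If $R\le b$, the state is marked in the sense of Lemma 2(a), with $M=M_j$.

Summing that lemma over arrivals gives $\bar E[q_{j+1};\text{marked}]\le\lambda_{j+1}C$, where $C$ does not depend on $M_{j+1}$. These states therefore have $\bar P$-probability at most
$$\frac{\lambda_{j+1}C}{M_{j+1}-M_j-k}.$$
Choosing the thresholds in increasing order, we make this at most $\delta$ for each $j$.

For draining states, we choose thresholds $0=M'_m<\dots<M'_0$ and put $N_0=0$. If $N>M'_0$, then some $i$ satisfies $N-N_i\le M'_i$ and $N-N_{i-1}>M'_{i-1}$. Thus $q_i\ge M'_{i-1}-M'_i-k$. By Lemma 2(b), we can make each of these $m$ cases, restricted to $R\le b$, have probability at most $\delta$.

With $M=\max(M_m,M'_0)$, we conclude that
$$\bar P(N\le M,\ R\le b)\ge1-\rho-2m\delta=\frac{1-\rho}2 .$$
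These policies always run some job when the system is nonempty. So from such a state, a quiet interval of length $(M+1)b$ ends with an empty system. Hence $\liminf_t\bar P(N=0)>0$. By the renewal-reward theorem, the busy period has finite mean. ∎

**Remark 1.** Neither hypothesis can simply be dropped.

*Nesting.* Take $k=15$ and needs 3 and 5, two of the needs simulated in [1]. Let $\lambda_i/\mu_i$ equal $3.1$ and $1.1$ respectively, so that $\rho=14.8/15$. While both classes have waiting jobs, MSF and Adaptive Quickswap never leave the schedule $3+3+3+5$. Both classes are overloaded in this schedule, so with positive probability the system never empties. A similar example for Best-Fit appears in [2].

*Orderliness.* In the one-or-all system, consider the greedy policy that prefers 1-server jobs. Each $k$-server job is followed, with probability bounded below, by a period with idle servers. This contradicts $E[I]=\varepsilon$ when $\rho$ is near 1.

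### 5.2 Tools for Response Time Analysis

From now on, durations are exponential, the mix is nonresonant, and $\rho$ is close to 1. Conditioning on the past no longer reveals remaining durations. The positive constants $c$ and $C$ may change from line to line, and depend on neither $\rho$ nor the policy.

Events occur at a bounded rate, each $W_j$ has bounded jumps, and $cN_j\le W_j\le CN_j$. By Little's law, $E[T]=\Theta(E[W])$. The weighted mean response time of [1] is exactly $E[W]/A_m$, so Theorems 2 and 3 apply to that metric too.

Write $\mathcal Gg$ for the drift of a quantity $g$, meaning its conditional expected rate of change. Then
$$\mathcal GW_j=A_j-K_j+I. \tag{1}$$
By nonresonance, there is a $\gamma>0$ such that $|A_j-K_j|\ge\gamma$ for all $j<m$. Moreover, $A_j-K_j$ has the same sign as $A_j^*-K_j$.

Suppose that $g$ changes only at events and has the same value whenever the system is empty. In a stable system, $E[\mathcal Gg]=0$ provided that the variation of $g$ per unit time has finite mean. We call this *rate conservation*. If $E[W]<\infty$, applying it to $W^2$ gives
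$$\varepsilon E[W]=E[WI]+\sum_i\lambda_i\frac{d_i^2}{\mu_i^2}. \tag{2}$$
In particular, every policy has $E[W]\ge c/\varepsilon$.

Rate conservation for $\int_0^W\min(x,h)\,dx$ gives $\varepsilon E[\min(W,h)]\le E[WI]+C$. Letting $h\to\infty$, we see that (2) also holds whenever $E[WI]<\infty$.

### 5.3 Response Time Upper Bounds

By (2), we need to bound $E[WI]$. This is easy for Static Quickswap.

**Lemma 3.** *Static Quickswap is stable and has $E[W]\le C/\varepsilon$.*

*Proof.* When a server is idle, either the visited class has no waiting job or admissions have stopped. With probability at least $c$, all running jobs then finish before the next arrival, which ends the visit. So from any state, the rest of a visit contains expected time at most $C$ with $I>0$.

A job waits through at most $m+1$ visits. Summing over arrivals gives $\bar E[\sum_iq_i;\,I>0]\le C$. Since $\bar P(I>0)\ge1-\rho$, we have $\bar P(N\le M)\ge(1-\rho)/2$ for some $M$. Stability follows as in Theorem 1. The same bound gives $E[WI]\le C$, and (2) completes the proof. ∎

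For the rest of this subsection, fix an orderly greedy policy. Put $V_j=W_j+e^m$ and $V=V_m$. We need a weighted form of the lockout lemma.

**Lemma 4.** *Let $f$ be positive and nondecreasing, with $f(2x)\le Df(x)$. Let $2\le j\le m$ and $F=f(V)/V_j$. The constants in (a) and (b) depend on $f$ only through $D$.*

*(a) For every $1\le i<j$ and every $M$, we have $E[FV_{i+1};\,N_i\le M]\le C_M\,E[F]$.*

*(b) For every $\delta>0$, there is an $M$ such that $E[FI]\le\delta E[F]+kE[F;\,N_j\le M]$.*

*(c) All moments of $V$ are finite.*

*Proof.* (a) We work at level $i$. Uniformize the system with a Poisson clock of fixed rate, and let $X_0,X_1,\dots$ be the stationary sequence of states at its ticks. Let $\theta$ be the first step by which all class-$(i+1)$ jobs waiting at step 0 have started. We claim that
$$E\Big[\sum_{0\le s<\theta}\mathbf 1\{N_i(X_s)\le M\}\ \Big|\ \text{the past at step }0\Big]\le C_M. \tag{3}$$

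As in Lemma 2(a), once a light completion leaves no light job in service, no light job starts before step $\theta$. If $N_i\le M$ and a light job is in service, such a completion occurs within $M$ steps with probability at least $c^M$. So steps with a light job in service contribute at most $Mc^{-M}$ to (3).

The other steps before $\theta$ form at most two runs. In each run, $N_i$ never falls, and it rises at each step with probability at least $c$. This proves (3).

Now put $Z=N_{i+1}$ and $z_0=2(M+k)+1$. States with $Z<z_0$ contribute at most $C_ME[F]$ to the expectation in (a). In the other states, $V_{i+1}\le C\,\#\{s\ge0:2s\le Z\}$. By stationarity, they contribute at most
$$C\sum_{s\ge0}E\big[F(X_s);\ N_i(X_s)\le M,\ Z(X_s)\ge\max(z_0,2s)\big].$$
On the event in the $s$th term,
$$q_{i+1}(X_s)\ge Z(X_s)-M-k>s .$$
At most $s$ jobs have arrived since step 0, so $s<\theta$.

On the same event, $N_j$ and $N$ are at least $2s$ at step $s$, and each has changed by at most $s$ since step 0. Hence $F(X_s)\le CF(X_0)$. Applying (3) bounds the sum by $C_ME[F]$.

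(b) Choose thresholds $k=M_1<\dots<M_j=M$. If $I>0$ and $N_j>M$, then some $i<j$ has $N_i\le M_i$ and $N_{i+1}>M_{i+1}$. By (a), the expectation of $F$ on this event is at most $C_{M_i}E[F]/M_{i+1}$. Choose the thresholds successively so that these bounds sum to at most $\delta E[F]/k$.

(c) Fix $\rho$ and an integer $p\ge1$. Take $F=\min(V,h)^p$, which has the required form with $j=m$ and $D=2^{p+1}$. Rate conservation for $\int_0^V\min(x,h)^p\,dx$ gives
$$\varepsilon E[F]\le E[FI]+C_pE[V^{p-1}].$$
Apply (b) with $\delta=\varepsilon/2$, let $h\to\infty$, and use induction on $p$. ∎

Let $f_p(x)=x\log^px$. The next lemma shows that moving up one level costs at most one logarithm.

**Lemma 5.** *For $2\le j\le m-1$ and integers $0\le p\le m$,*
$$E\Big[\frac{f_p(V)}{V_j}\Big]\le C\,E\Big[\frac{f_{p+1}(V)}{V_{j+1}}\Big].$$

*Proof.* Let $F=f_p(V)/V_j$. We use the test function $g=f_p(V)\,\psi$, where
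$$\psi=\begin{cases}\log V_j,&K_j>A_j,\\ 2\log V-\log V_j,&K_j<A_j.\end{cases}$$
Both expressions lie in $[0,2\log V]$, and the first is never larger than the second.

First hold the choice of expression fixed. By (1) and Taylor's theorem, $\psi$ has drift at most
$$\frac{I-\gamma}{V_j}+\frac C{V_j^2}+\frac CV .$$
Also, each event changes $f_p(V)$ by at most $C\log^pV$.

A change of expression can raise $g$ only if $K_j$ falls. By Lemma 1(a), this requires $N_j\le k$. The rise is at most $Cf_{p+1}(V)$. Rate conservation, which Lemma 4(c) justifies, therefore gives
$$\gamma E[F]\le E[FI]+CE[F/V_j]+CE[\log^{p+1}V]+CE[f_{p+1}(V);\,N_j\le k].$$

Apply Lemma 4(b) to the first term on the right, and split the second according to whether $N_j\le M$. For a large constant $M$, these two terms total at most $\frac\gamma2E[F]+CE[F;N_j\le M]$. Hence
$$E[F]\le CE[\log^{p+1}V]+CE[f_{p+1}(V);\,N_j\le M].$$
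Both terms are at most $CE[f_{p+1}(V)/V_{j+1}]$. For the first, use $V_{j+1}\le V$. For the second, use Lemma 4(a) with $i=j$ and the weight $f_{p+1}(V)/V_{j+1}$. ∎

**Proof of the upper bound in Theorem 2.** By Lemma 4(a), followed by Lemma 5 for $j=2,\dots,m-1$,
$$E[VI]\le kE[V;\,N_1\le k]\le CE\Big[\frac{f_0(V)}{V_2}\Big]\le\dots\le CE\Big[\frac{f_{m-2}(V)}{V_m}\Big]=CE[\log^{m-2}V].$$
The function $\log^{m-2}x$ is concave for $x\ge e^m$. So (2) and Jensen's inequality give
$$\varepsilon E[V]\le C\log^{m-2}E[V].$$
This implies $E[V]\le C\varepsilon^{-2}$. Substituting that bound on the right gives $E[V]\le C\varepsilon^{-1}\log^{m-2}(1/\varepsilon)$. ∎

### 5.4 Response Time Lower Bounds

Fix any stable greedy policy with $E[W]<\infty$. It need not be orderly. The *rate* of a kind of occurrence is its long-run number per unit time. Idleness accrues at rate $\varepsilon$.

Let $w_0=k\max_id_i/\mu_i$, so that $N_j\le k$ implies $W_j\le w_0$. For $y>w_0$, a *$y$-excursion at level $j$* begins when $W_j\ge y$ and no such excursion is in progress. It ends when next $W_j\le w_0$.

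By Lemma 1(a), **$K_j$ cannot fall during an excursion at level $j$**. Let $\nu_j(y)$ be the rate of these excursions. It is nonincreasing in $y$.

We first show that a small mean workload forces frequent excursions.

**Lemma 6.** *For every $j<m$:*

*(a) $K_j$ changes at rate at most $C\varepsilon$.*

*(b) $P(W_j\le z)\le Cz\varepsilon$ for $z\ge1$. Also, $\nu_j(y)\le C\varepsilon$ for $y>w_0$.*

*(c) $\nu_j(\varepsilon^{-1/2})\ge c/E[W]$.*

*Proof.* (a) By Lemma 1(a), $K_j$ falls only from states with $I\ge1$. These have probability at most $\varepsilon$. At most $k$ rises occur between successive falls.

(b) Let $\phi(x)=z(1-e^{-x/z})$, and let $\sigma$ be the sign of $A_j-K_j$. For $z$ above a constant, (1) gives
$$\sigma\,\mathcal G\phi(W_j)\ge e^{-W_j/z}\Big(\gamma-I-\frac Cz\Big)\ge\frac\gamma2e^{-W_j/z}-I. \tag{4}$$
Each change of $\sigma$ moves $\sigma\phi(W_j)$ by at most a further $2z$. Rate conservation and (a) give
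$$\tfrac\gamma2E[e^{-W_j/z}]\le\varepsilon+Cz\varepsilon.$$
This proves the first claim for large $z$, and hence for all $z\ge1$. The second claim follows because excursions end only from states with $W_j\le w_0+C$.

(c) Take $y=\varepsilon^{-1/2}$ and $z=4E[W]$, which is large by (2). Apply rate conservation to $\sigma\phi(W_j)$ times the indicator that a $y$-excursion is in progress. An excursion has one start, one end, and at most one change of $\sigma$. So (4) gives
$$\tfrac\gamma2E[e^{-W_j/z};\ \text{excursion in progress}]\le\varepsilon+4z\,\nu_j(y).$$
By (b) and Markov's inequality, $P(y\le W_j\le z)\ge1/2$ for small $\varepsilon$. The left side is therefore at least $\gamma/(4e)$. ∎

Next we show that an excursion at level $j+1$ contains many handovers. Fix $j\le m-2$. A *stage* is a maximal interval on which $K_j$ and $K_{j+1}$ are both constant. The following lemma limits how much work one stage can clear. We defer its proof to Appendix A.

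**Lemma 7.** *Suppose that the policy is MSF, or that it is greedy and $j=1$. Start the clock at a stopping time with $W_{j+1}=v$, where $v$ is large. Let $\zeta$ be the first time at which the current stage ends or the idleness since time 0 reaches $v^{1/4}$. With conditional probability at least $1-Cv^{-1/4}$, the following hold.*

*(a) $W_{j+1}>v^{1/4}$ throughout $[0,\zeta)$.*

*(b) If initially $N_j\le k$ or $q_{j+1}=0$, then $W_{j+1}\ge cv$ throughout $[0,\zeta)$.*

**Lemma 8.** *Let $1\le j\le m-2$. There is an $\alpha>0$ such that the following hold for all $y$ above a constant.*

*(a) $\nu_{j+1}(y)\le C\nu_j(y^\alpha)+C\varepsilon y^{-\alpha}$.*

*(b) If the policy is MSF, or if level $j$ is tight, then*
$$\nu_{j+1}(y)\log y\le C\nu_j(y^\alpha)+C\varepsilon y^{-\alpha}.$$

*(c) $\nu_2(y)\le C\varepsilon/\log\log y$.*

*Proof.* It suffices to find an $\alpha$ for each case and take the smallest.

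**(a)** Events occur at a bounded rate. So a $y$-excursion at level $j+1$ lasts at least $cy$ with conditional probability at least $1/2$. Either $W_j<\sqrt y$ throughout it, or a $\sqrt y$-excursion at level $j$ ends within it. By Lemma 6(b),
$$\tfrac12\nu_{j+1}(y)\le\nu_j(\sqrt y)+\frac{P(W_j<\sqrt y)}{cy}\le\nu_j(\sqrt y)+C\varepsilon y^{-1/2}.$$

**(b) for MSF.** Divide a $y$-excursion at level $j+1$ into stages. Call a stage *special* if it is the first one or begins with a change of $K_{j+1}$. Since $K_{j+1}$ cannot fall, at most $k$ stages are special.

Every other stage begins with a change of $K_j$. By Lemma 1(a) and (c), it begins with $N_j\le k$ or $q_{j+1}=0$, so Lemma 7(b) applies to it.

Define $z$ by $\log z=\frac12 5^{-k}\log y$, and let $n=\lfloor c_0\log y\rfloor$ for a small constant $c_0$. Apply Lemma 7 at the start of each of the first $n$ stages, for as long as the starting values of $W_{j+1}$ are at least $z$. All its conclusions hold with conditional probability at least $1-Cnz^{-1/4}\ge1/2$.

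Suppose that they hold and that the excursion has idleness below $z^{1/4}$. Then each interval $[0,\zeta)$ lies inside the excursion, and each $\zeta$ is the end of its stage. Allowing for the final jump, a special stage divides $\log W_{j+1}$ by at most 5. Any other stage lowers it by at most a constant $C_1$. By induction, each of the first $n$ stages ends with
$$\log W_{j+1}\ge5^{-k}\log y-C_1n\ge\log z,$$
provided that $c_0$ is small enough.

At least $n-k$ of these stages end with a change of $K_j$. Since $K_j$ takes at most $k/2+1$ values, any $k+1$ consecutive changes include a rise followed by a fall. After the rise, $q_{j+1}=0$, so $W_j\ge z-w_0\ge z/2$. After the fall, $W_j\le w_0$. Thus at least $c\log y$ distinct $(z/2)$-excursions at level $j$ end within this excursion.

Excursions with idleness at least $z^{1/4}$ have rate at most $\varepsilon z^{-1/4}$. Hence
$$\tfrac12\nu_{j+1}(y)\le\varepsilon z^{-1/4}+\frac{C\nu_j(z/2)}{\log y}.$$
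Since $z$ is a fixed power of $y$, this proves the claim.

**(b) for a tight level.** Write $x=W_j$ and $w=W_{j+1}-W_j$. Both have drift at least $-k$. If $K_j<A_j$, then $x$ has drift at least $\gamma$. If $K_j>A_j$, tightness gives $k-K_j<a^*_{j+1}$, so $w$ has drift at least $c$.

For a large constant $\beta$, define
$$Z=\begin{cases}w+\beta x,&K_j<A_j,\\ w+x/\beta,&K_j>A_j.\end{cases}$$
Then $Z$ is within a factor $\beta$ of $W_{j+1}$. With the choice of expression held fixed, $Z$ has drift at least a positive constant. So $\log Z$ has nonnegative drift while $W_{j+1}\ge\sqrt y$, apart from changes of expression.

A change of expression lowers $\log Z$ only when $K_j$ rises past $A_j$. The *loss* is then at most
$$\min\big(2\log\beta,\ \beta^2x/W_{j+1}\big).$$

Consider each $y$-excursion at level $j+1$ from its start until first $W_{j+1}<\sqrt y$. Over this period, $\log Z$ falls by at least $\frac12\log y-2\log\beta$. Apply rate conservation to $\log Z$ times the indicator of these periods. It shows that losses within them accrue at rate at least $\frac13\nu_{j+1}(y)\log y$.

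A loss with $x<y^{1/4}$ has size at most $Cy^{-1/4}$. By Lemma 6(a), such losses occur at rate at most $C\varepsilon$. Any other loss has size at most $C$ and belongs to a $y^{1/4}$-excursion at level $j$. Each such excursion has at most one loss, because $K_j$ cannot fall during it. Therefore
$$\nu_{j+1}(y)\log y\le C\nu_j(y^{1/4})+C\varepsilon y^{-1/4}.$$

**(c)** Repeat the stage argument with $j=1$, where Lemma 7 holds for every greedy policy. This time treat all stages as special, and take $z=\log y$ and $n=\lfloor\frac12\log\log y\rfloor$. For large $y$,
$$Cnz^{-1/4}\le\tfrac12,\qquad 5^{-n}\log y\ge(\log y)^{1/6}\ge\log z,\qquad z^{1/4}\ge n .$$
So with conditional probability at least $1/2$, a $y$-excursion at level 2 contains either $n$ changes of $(K_1,K_2)$ or idleness at least $n$. Both accrue at rate at most $C\varepsilon$, by Lemma 6(a) and $E[I]=\varepsilon$. Hence $n\,\nu_2(y)\le C\varepsilon$. ∎

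**Proof of Theorem 3 and the lower bound in Theorem 2.** Let $r_j$ count the levels below $j$ at which Lemma 8(b) applies. Lemma 6(b) gives $\nu_1(y)\le C\varepsilon$. By induction, using Lemma 8(a) and (b),
$$\nu_j(y)\le\frac{C\varepsilon}{(\log y)^{r_j}}$$
for $j\le m-1$ and all $y$ above a constant.

Take $j=m-1$ and $y=\varepsilon^{-1/2}$. Lemma 6(c) then gives
$$E[W]\ge\frac c\varepsilon\Big(\log\frac1\varepsilon\Big)^{r_{m-1}}.$$
For MSF, $r_{m-1}=m-2$, which completes Theorem 2. For any greedy policy, $r_{m-1}\ge r$.

If $m\ge3$, Lemma 8(c) and Lemma 6(c) with $j=2$ also give
$$E[W]\ge \frac c\varepsilon\log\log\frac1\varepsilon.$$
The remaining claims of Theorem 3 follow from Lemma 3 and (2). ∎

## 6 Conclusion

With nested server needs, First-Fit and MSF lose no throughput, whatever the finite-mean duration distributions. Adaptive Quickswap loses none either. The cost of greed appears in response time. For exponential durations and nonresonant mixes, each class beyond the second costs MSF a factor of order $\log\frac1{1-\rho}$. With three or more classes, no greedy policy attains the optimal order, while Static Quickswap does. This separation does not appear in the one-or-all system, where MSF already has the optimal order.

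Our response time bounds are asymptotic for fixed $k$, and they do not rank policies at moderate load. We have not determined the order of Adaptive Quickswap, the exact order of First-Fit when some level is not tight, or the behavior at resonant mixes.

## Appendix A. Proof of Lemma 7

Write $x=W_j$, $w=W_{j+1}-W_j$ and $h=v^{1/4}$. During the stage, class $j+1$ holds a fixed number $U=K_{j+1}-K_j$ of servers, and
$$\mathcal Gx=A_j-K_j+I,\qquad \mathcal Gw=a_{j+1}-U.$$
Call an event *negligible* if its probability is $O(v^{-1/4})$. We use two standard facts.

**(F1)** The number of events in time $t$ is dominated by a Poisson variable of mean $Ct$. In particular, for a small constant $c_1$, we have $W_{j+1}\ge v/2$ on $[0,c_1v]$ outside a negligible event.

**(F2)** Let $Z$ have bounded jumps at a bounded rate, bounded speed between jumps, and drift at least $\kappa>0$ until $\zeta$. For small $\vartheta>0$, the process $\exp(-\vartheta(Z_t-\kappa t/2))$, stopped at $\zeta$, is a supermartingale. So, except with probability $e^{-\vartheta h}$,
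$$Z_t\ge Z_0+\kappa t/2-h\qquad\text{for all }t<\zeta .$$

**Case 1: $K_j<A_j$.** For a large constant $\beta$, the quantity $w+\beta x$ has drift at least 1. By (F2), it stays above $v-h$ outside a negligible event. Then $W_{j+1}\ge v/(2\beta)$ on $[0,\zeta)$, which gives both (a) and (b).

**Case 2: $K_j>A_j$.** Let $Y_t$ be the idleness of $[0,t]$. Then $Y-x$ has drift at least $\gamma$. If $x\le h$ at a stopping time $\tau<\zeta$, then $Y-x$ can rise by at most $2h$ between $\tau$ and $\zeta$. By (F2), outside a negligible event,
$$\zeta\le\tau+6h/\gamma. \tag{5}$$

*Part (b).* If $N_j\le k$ initially, apply (5) with $\tau=0$ and then (F1). Otherwise $q_{j+1}=0$ initially, and there are two possibilities.

If $a^*_{j+1}>U$, then $x+\beta w$ has drift at least 1 for a large constant $\beta$. We argue as in Case 1.

If $a^*_{j+1}\le U$, then during the stage $q_{j+1}$ follows a continuous-time simple random walk with nonpositive drift, started at 0. The stage must end by the time this walk first becomes negative. The walk stays nonnegative for time $c_1v$ with probability $O(v^{-1/2})$. So $\zeta\le c_1v$ outside a negligible event, and (F1) applies.

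*Part (a).* During the stage, the light jobs behave as a separate MSF system with $K_j$ servers. Under MSF, this holds because they share those servers by the MSF rule, and a heavy event that leaves $K_j$ unchanged starts no light job. For any greedy policy with $j=1$, it holds because $u_1=\min(n_1,K_1)$.

Continue this separate system beyond the end of the stage, and call its workload $\hat x$. Similarly, continue $w$ as
$$\hat w(t)=w(0)+\frac{d_{j+1}}{\mu_{j+1}}\big(\Pi^+(t)-\Pi^-(t)\big).$$
Here $\Pi^+$ and $\Pi^-$ are the Poisson processes of class-$(j+1)$ arrivals and completions, with rates $\lambda_{j+1}$ and $\mu_{j+1}U/d_{j+1}$. The processes $\hat x$, $\Pi^+$ and $\Pi^-$ are independent, and $(\hat x,\hat w)=(x,w)$ before $\zeta$.

Let $\tau$ be the first time that $\hat x\le h$. Suppose that $W_{j+1}(t)\le h$ for some $t<\zeta$. Then $\tau\le t$. By (5) and (F1), outside a negligible event, at most $Ch$ events occur between $\tau$ and $t$. Hence $0\le\hat w(\tau)\le Ch$. This gives $W_{j+1}(\tau)<v/2$, so $\tau\ge c_1v$ outside another negligible event.

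It remains to bound
$$P\big(c_1v\le\tau<\infty,\ 0\le\hat w(\tau)\le Ch\big).$$
Given $\tau$ and $\Pi^-$, the variable $\Pi^+(\tau)$ is Poisson with mean at least $cv$. It therefore takes any one value with probability at most $Cv^{-1/2}$. Only $O(h)$ values put $\hat w(\tau)$ in $[0,Ch]$. The probability is thus $O(hv^{-1/2})=O(v^{-1/4})$. ∎
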